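\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[cmex10]{amsmath}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{On the exact erasure threshold for \\ robust batch codes of subexponential length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust batch code is a linear code in which any $r$ of the $k$ message symbols can be read from $m$ codeword symbols, whichever symbols an adversary has erased. Ramakrishnan and Wootters showed that these codes are very limited when $m=r$. With one more query, the Hadamard code over $\F_q$ tolerates any erasure fraction below $1-1/q$, but its length is exponential. We ask what fraction of erasures can be tolerated at subexponential length.

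We answer this question exactly, for every fixed $q$ and every fixed $r<m$. There is an explicit rational number $\delta^*(q,r,m)$ such that every smaller fraction can be tolerated at length $\exp(k^{o(1)})$, and every larger fraction requires length $2^{\Omega(k)}$. For example, the threshold for reading $4$ bits with $7$ queries is $1/4$, and the threshold for reading $8$ bits with $12$ queries is $255/512$. We also show that any binary linear three-query locally decodable code can be made to tolerate a $1/2-\eps$ fraction of erasures, still with three queries, at a polynomial cost in length.
\end{abstract}

\section{Introduction}
Suppose that a message $x\in\F_q^k$ is stored as a codeword of length $n$, and that an adversary erases $d$ of the stored symbols. A user then \emph{requests} $r$ symbols of $x$, and may \emph{query} $m$ of the surviving symbols. Ramakrishnan and Wootters~\cite{RW18} called a linear code which always allows this an $(r,m,d)$-\emph{robust batch code}. They studied the case $m=r$, and found that the repetition code is optimal unless $r$ is large. In particular, for fixed $r$ and large $k$, no such code tolerates a constant fraction of erasures. They left the case $m>r$ open.

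In this paper we fix $q$ and $r<m$, let $k$ grow, and take $d=\lfloor\delta n\rfloor$. If length is no object, then there is little to say: a single spare query lets the Hadamard code handle every $\delta<1-1/q$, which is the limit even for a decoder that reads everything. This suggests the following question.

\begin{question}\label{q:main}
What fraction of erasures can a robust batch code of subexponential length tolerate, if it must serve $r$ requests with $m$ queries?
\end{question}

For a single request, the theory of locally decodable codes (LDCs) gives partial answers.
\begin{itemize}
\item With two queries, the answer is zero~\cite{GKST06,KdW04}.
\item With three queries, the answer is positive, thanks to matching vector codes~\cite{Yek08,Efr12}. However, the usual analysis is a union bound over the queries, which cannot go past $1/3$, or past $1/m$ in general.
\end{itemize}

Our main result (Theorem~\ref{thm:main}) answers Question~\ref{q:main} for all $q$ and all $r<m$. If we fix the number $m-r$ of spare queries and increase $r$, then the answer descends a staircase. The steps lie at $1-1/q$, at powers $q^{-j}$, at certain points very slightly below these powers, and finally at zero.

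Two consequences are worth mentioning now. First, $r+\log_q r+O(1)$ queries suffice at subexponential length for every $\delta<1-1/q$, and this number does not grow as $\delta$ approaches $1-1/q$. Second, three queries suffice to read one bit from a binary code of subexponential length for every $\delta<1/2$. For this second case we also give a black-box transformation with polynomial cost (Theorem~\ref{thm:three}).

The proof of Theorem~\ref{thm:main} reduces Question~\ref{q:main} to a Tur\'an-type problem in projective geometry, which we solve. For the lower bound, we show that an adversary can impose the extremal example on any short code. For the upper bound, we show that a random configuration of constant size is as resilient as the Tur\'an problem allows, and we build a short code which is evenly covered by images of this configuration.

\textbf{Outline.} Section~\ref{sec:defs} contains the definitions, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the two theorems and works through some special cases. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:three}.

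\section{Robust batch codes}\label{sec:defs}
Throughout, $\F=\F_q$ and $[n]=\{1,\ldots,n\}$. We write $v|_I$ for the restriction of a vector $v$ to the coordinates in $I$, and $e_1,\ldots,e_k$ for the standard basis of $\F^k$. For $I\subseteq[k]$, we let $\F^I=\spn\{e_i:i\in I\}$ and $\bar I=[k]\setminus I$. Two nonzero vectors are \emph{parallel} if one is a multiple of the other.

We describe a linear code $\cC:\F^k\to\F^n$ by the columns $c_1,\ldots,c_n\in\F^k$ of its generator matrix. Columns may be repeated or zero. For a set of positions $J\subseteq[n]$, the symbols $\cC(x)|_J$ determine $x|_I$ exactly when $\F^I\subseteq\spn\{c_u:u\in J\}$. In this case we say that $J$ \emph{recovers} $I$.

\begin{definition}[\cite{RW18}]
A linear code $\cC:\F^k\to\F^n$ is an $(r,m,d)$-robust batch code if, for all $I\subseteq[k]$ of size $r$ and all $D\subseteq[n]$ of size $d$, some set of at most $m$ positions outside $D$ recovers $I$.
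\end{definition}

Given $q,r,m$ and $\delta$, let $n^*(k)$ be the least $n$ for which there is an $(r,m,\lfloor\delta n\rfloor)$-robust batch code $\cC:\F^k\to\F^n$. We set $n^*(k)=\infty$ if there is none.

The interesting range is $\delta<1-1/q$. Indeed, such a code has distance greater than $\delta n$, so the Plotkin bound rules out any fixed $\delta>1-1/q$ once $k$ is large. On the other hand,
\begin{equation}\label{eq:had}
n^*(k)\le q^k\quad\text{if } m>r \text{ and } \delta<1-1/q.
\end{equation}
To see this, take every vector of $\F^k$ as a column. After the erasures, some coset of $\F^I$ has more than $q^{r-1}$ survivors. Among them are $r+1$ affinely independent vectors, and their differences span $\F^I$.

\section{Related Work}\label{sec:related}
We review the closest results, and point out the ideas that we borrow.

\paragraph{Locally decodable codes}
Two-query LDCs have exponential length~\cite{GKST06,KdW04}, and Lemma~\ref{lem:clean} adapts the entropy proof of this fact for linear codes from~\cite{GKST06}. With three queries, Efremenko~\cite{Efr12}, following Yekhanin~\cite{Yek08}, obtained length $\exp(\exp(O(\sqrt{\log k\log\log k})))$ from the matching vectors of~\cite{BBR94,Gro00}. See~\cite{Sar26,GR26,PSM26} for recent progress on the length of constant-query codes. Our concern is the erasure fraction, and Theorem~\ref{thm:main} does not match these lengths. Theorem~\ref{thm:three} does preserve the length of any binary linear three-query code, up to a polynomial.

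\paragraph{Noise tolerance of LDCs}
Woodruff~\cite{Woo08} gave short binary three-query codes for any fraction of errors below $1/6$, which is the counterpart of the erasure fraction $1/3$. Ben-Aroya, Efremenko and Ta-Shma~\cite{BET10} amplify the tolerance of an LDC, but use more queries to do so. The result closest in spirit to ours is due to G\'al and Mills~\cite{GM12}, who showed that three-query codes whose success probability is too high must have exponential length. That work treats one request in the presence of errors. We treat any fixed number of requests in the presence of erasures, and our two bounds meet.

\paragraph{Several requests at once}
Cramer, Xing and Yuan~\cite{CXY20} decode many points of a Reed--Muller code together. Blocki and Zhang~\cite{BZ25} study amortized LDCs, and observe that the Hadamard code can share queries between requests; see also~\cite{SRR14}. This is the idea behind~\eqref{eq:had}. Fosli, Ishai, Kolobov and Wootters~\cite{FIKW22} give private information retrieval (PIR) schemes with download rate close to $1$ and subpolynomial upload. They also show how linear codes of distance greater than $t$ compress the answers for polynomials of degree $t$. The case $t=2$ anticipates the role played below by codes of distance three. Viewed as a code, an $m$-server PIR scheme is only guaranteed to tolerate $\delta<1/m$.

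\paragraph{Tools}
Our embedding (Lemma~\ref{lem:embed}) uses the characteristic of the field as one of the moduli of a matching vector family, as in~\cite{DG16,GKS24}. It separates requests by a Cauchy matrix, as in cross subspace alignment~\cite{JSJ19}. It also needs a Boolean function of low degree modulo several primes at once; such functions are discussed in~\cite{SSW19}. Our extremal result (Lemma~\ref{lem:turan}) is a relative of the Bose--Burton theorem~\cite{BB66}, and it uses the density Hales--Jewett theorem in the manner of Geelen and Nelson~\cite{GN15}. Transferring an extremal result to a random subset is a standard use of hypergraph containers~\cite{BMS15,ST15}.

\section{The threshold is a staircase}\label{sec:main}
Let $s=m-r\ge1$ be the number of spare queries, and put
\[ M_j=\frac{q^s-q^{s-j}}{q-1}\qquad(0\le j\le s). \]
This is the number of one-dimensional subspaces of $\F^s$ which lie outside a given subspace of codimension $j$. Note that $0=M_0<M_1<\cdots<M_s$, so $M_j-j$ is nonnegative and nondecreasing.

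If $m>M_s$, define $\delta^*=\delta^*(q,r,m)=0$. Otherwise, let $j$ be the index with $M_j<m\le M_{j+1}$, and define
\begin{equation}\label{eq:star}
\delta^*=\begin{cases} q^{-j} & \text{if } r\le M_j-j,\\ q^{-j}-q^{-M_j-1} & \text{if } r>M_j-j.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix a prime power $q$, integers $1\le r<m$, and $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\delta>\delta^*$, then for all $k\ge r$,
\[ n^*(k)\ge\frac{1}{2q}\,2^{(\delta-\delta^*)\lfloor k/r\rfloor}. \]
\item[(b)] If $\delta<\delta^*$, then there is some $\eta=\eta(q,r,m,\delta)>0$ such that for all large $k$,
\[ n^*(k)\le\exp\left(\exp\left((\log k)^{1-\eta}\right)\right)=\exp(k^{o(1)}). \]
\end{enumerate}
\end{theorem}

Together with~\eqref{eq:had}, part (a) gives $n^*(k)=2^{\Theta(k)}$ whenever $\delta^*<\delta<1-1/q$.

The formula has a geometric explanation. Modulo the requested coordinates, the queried columns span a space of dimension at most $s$. In a short code, the adversary can cheaply force them to point in different directions of this space. Erasing a subspace of codimension $j$ costs a $q^{-j}$ fraction of the positions, and leaves only $M_j$ directions. The correction term in~\eqref{eq:star} appears when the adversary can afford to spare a small part of that subspace.

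Consider first the case of two spare queries. Here
\[ \delta^*(q,r,r+2)=\begin{cases}1-1/q & \text{if } r\le q-2,\\ 1/q & \text{if } r=q-1,\\ 0 & \text{if } r\ge q.\end{cases} \]

Next, fix $r$ and vary $m$. Let $m_0=r+\log_q r+O(1)$ be the least $m$ with $m\le(q^{m-r}-1)/(q-1)$. This is the shortest length of a linear code of dimension $r$ and distance three. For $m<m_0$ we have $\delta^*=0$. For $m>m_0$ we have $m\le q^{m-r-1}=M_1$, and so $\delta^*=1-1/q$. Thus the intermediate steps of the staircase all occur at $m=m_0$. Table~\ref{tab:bin} lists the first few binary cases.

\begin{table}[h]
\centering
\caption{The threshold over $\F_2$ with $m_0$ queries.}\label{tab:bin}
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccccccc}
$r$ &1&2&3&4&5&6&7&8&9&10&11\\ \hline
$m_0$ &3&5&6&7&9&10&11&12&13&14&15\\
$\delta^*$ &$\frac12$&$\frac12$&$\frac12$&$\frac14$&$\frac12$&$\frac12$&$\frac12$&$\frac{255}{512}$&$\frac14$&$\frac14$&$\frac18$
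\end{tabular}
\end{table}

This bears on the question in~\cite{RW18} of when it becomes wasteful to serve requests one at a time. At subexponential length, one request costs three queries. Two requests cost at most five, over every finite field and for every $\delta<1-1/q$.

Finally, consider $q=2$, $r=1$ and $m=3$, where $\delta^*=1/2$. In this case, the value of $\delta$ below the threshold affects the optimal length only polynomially.

\begin{theorem}\label{thm:three}
For all $\delta_0,\delta\in(0,1/2)$ there is an integer $T$ with the following property. If there is a binary $(1,3,\lfloor\delta_0n\rfloor)$-robust batch code of length $n$, then there is a binary $(1,3,\lfloor\delta n'\rfloor)$-robust batch code of length $n'=(8n)^T$ with the same message length.
\end{theorem}

For example, the binary codes of~\cite{Efr12} give length $\exp(\exp(O(\sqrt{\log k\log\log k})))$ for every fixed $\delta<1/2$.

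\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The lower bound}
We first show that, for some request, a few erasures remove every useful pair of columns which are parallel outside the request.

\begin{lemma}\label{lem:clean}
Let $c_1,\ldots,c_n\in\F^k$, where $k\ge r$. There are sets $I\subseteq[k]$ and $D_0\subseteq[n]$ with $|I|=r$ and
\[ |D_0|\le \frac{n\log_2(2qn)}{\lfloor k/r\rfloor} \]
such that the following holds. If $J\subseteq[n]\setminus D_0$ indexes linearly independent columns, then the vectors $c_u|_{\bar I}$ for $u\in J$ are nonzero and pairwise non-parallel.
\end{lemma}
\begin{proof}
Let $X=\lambda c_u$, where $u\in[n]$ and $\lambda\in\F\setminus\{0\}$ are uniform and independent. The entropy of $X$ is at most $\log_2(qn)$. Choose $\lfloor k/r\rfloor$ disjoint sets $I$ of size $r$. By the chain rule, and because conditioning reduces entropy, the quantities $H(X|_I\mid X|_{\bar I})$ sum to at most $H(X)$. The events $\{X\ne0,\ X|_{\bar I}=0\}$ are disjoint. Hence one of the sets $I$ satisfies
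\[ H(X|_I\mid X|_{\bar I})+\Pr[X\ne0,\ X|_{\bar I}=0]\le\frac{\log_2(2qn)}{\lfloor k/r\rfloor}. \]

For $y\ne0$, let $f(y)$ be a most likely value of $X|_I$ given $X|_{\bar I}=y$. The law of $X$ is invariant under nonzero scalars, so we may arrange that $f(\lambda y)=\lambda f(y)$. A distribution whose largest probability is $\rho$ has entropy at least $\log_2(1/\rho)\ge1-\rho$. Therefore
\[ \Pr[X|_{\bar I}\ne0,\ X|_I\ne f(X|_{\bar I})]\le H(X|_I\mid X|_{\bar I}). \]
Let $D_0$ consist of the positions $u$ with $c_u\ne0$ for which either $c_u|_{\bar I}=0$ or $c_u|_I\ne f(c_u|_{\bar I})$. The two displays give the bound on $|D_0|$. A nonzero column outside $D_0$ has a nonzero restriction to $\bar I$. If two such restrictions are parallel, then so are the columns, since $f$ commutes with scalars.
\end{proof}

\begin{lemma}\label{lem:attack}
Let $I$ and $D_0$ be as in Lemma~\ref{lem:clean}. There is a set $D_1\subseteq[n]$ with $|D_1|\le\delta^*n$ such that no set of at most $m$ positions outside $D_0\cup D_1$ recovers $I$.
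\end{lemma}
\begin{proof}
Write $h_u=c_u|_{\bar I}$. Consider any minimal set $J\subseteq[n]\setminus D_0$ which recovers $I$ and has $|J|\le m$. Its columns are independent, so they form a basis of $\F^I\oplus L$, where $L\subseteq\F^{\bar I}$ has dimension $s'=|J|-r\le s$. Let $\phi$ be a linear map on $\F^{\bar I}$, and let $j'$ be its rank on $L$. By Lemma~\ref{lem:clean},
\begin{equation}\label{eq:count}
|\{u\in J:\phi(h_u)\ne0\}|\le\frac{q^{s'}-q^{s'-j'}}{q-1}=q^{s'-s}M_{j'}.
\end{equation}
In particular, if $\phi(h_u)\ne0$ for all $u\in J$, then
\begin{equation}\label{eq:all}
M_{j'}\ge q^{s-s'}|J|\ge|J|+s-s'=m.
\end{equation}
We now choose $D_1$ so that it meets every such $J$.

\emph{Case 1: $m>M_s$.} Taking $\phi$ to be the identity in~\eqref{eq:all} shows that no such $J$ exists. Let $D_1=\emptyset$.

In the other two cases, $j$ is as in~\eqref{eq:star}, and $\phi:\F^{\bar I}\to\F^j$ is a uniformly random linear map. Thus $j'\le j$.

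\emph{Case 2: $r\le M_j-j$.} Let $D_1=\{u:h_u\ne0,\ \phi(h_u)=0\}$. Its expected size is at most $q^{-j}n$, so we can fix $\phi$ with $|D_1|\le\delta^*n$. If $J$ avoids $D_1$, then~\eqref{eq:all} gives $m\le M_{j'}\le M_j$, contrary to the choice of $j$.

\emph{Case 3: $r>M_j-j$.} Choose $I'\subseteq I$ of size $b=M_j-j+1$, and an independent uniformly random linear map $\psi:\F^{\bar I}\to\F^{I'}$. Let
\[ D_1=\{u:h_u\ne0,\ \phi(h_u)=0,\ c_u|_{I'}\ne\psi(h_u)\}. \]
Its expected size is at most $q^{-j}(1-q^{-b})n=\delta^*n$, so we can fix $\phi$ and $\psi$ with $|D_1|\le\delta^*n$. Suppose that $J$ avoids $D_1$. The linear map
\[ c\mapsto\left(\phi(c|_{\bar I}),\ c|_{I'}-\psi(c|_{\bar I})\right) \]
has rank $j'+b$ on $\F^I\oplus L$. It vanishes on every column $c_u$ with $u\in J$ and $\phi(h_u)=0$. So~\eqref{eq:count} gives $j'+b\le M_{j'}$. But then $b\le M_{j'}-j'\le M_j-j=b-1$, a contradiction.
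\end{proof}

In an $(r,m,\lfloor\delta n\rfloor)$-robust batch code we must therefore have $|D_0|+|D_1|>\delta n$. This gives $\log_2(2qn)>(\delta-\delta^*)\lfloor k/r\rfloor$, which proves part (a).

\subsection{An extremal problem}
We turn to part (b). From now on $\delta^*>0$, so $s\ge2$, and $j$ is as in~\eqref{eq:star}. The lower bound tells us what the decoder's queries should look like.

\begin{definition}
A \emph{frame} in $\F^r\times\F^E$ is a set of $m$ vectors $(g_1,h_1),\ldots,(g_m,h_m)$ which is a basis of $\F^r\times L$ for some $s$-dimensional subspace $L\subseteq\F^E$, and in which $h_1,\ldots,h_m$ are nonzero and pairwise non-parallel.
\end{definition}

Rescaling the vectors of a frame by nonzero scalars gives another frame. We will show that destroying all frames costs asymptotically a $\delta^*$ fraction of the space. We use two known results.

\begin{fact}[Multidimensional density Hales--Jewett~\cite{FK91,Pol12}]\label{fact:dhj}
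Fix a finite set $\Sigma$, an integer $t\ge0$, and $\gamma>0$. For all large $E$ and all $\cY\subseteq\Sigma^E$ of density at least $\gamma$, there are disjoint nonempty sets $S_1,\ldots,S_t\subseteq[E]$ and a word $w$ with the following property. Every word which is constant on each $S_i$, and agrees with $w$ elsewhere, lies in $\cY$.
\end{fact}

\begin{fact}[Rado's theorem, defect form~\cite{Rad42,Per69}]\label{fact:rado}
Let $(U_h)_{h\in H}$ be a finite family of finite sets of vectors. One can choose $m$ linearly independent vectors from $m$ different members of the family if and only if every $H'\subseteq H$ satisfies
\begin{equation}\label{eq:rado}
\dim\spn\bigcup_{h\in H'}U_h+|H\setminus H'|\ge m.
\end{equation}
\end{fact}

\begin{lemma}\label{lem:turan}
Let $0<\delta<\delta^*$, and let $E$ be large in terms of $q,r,m,\delta$. Suppose that $A\subseteq\F^r\times(\F^E\setminus\{0\})$ has density at least $1-\delta$ and is closed under nonzero scalars. Then $A$ contains a frame.
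\end{lemma}
\begin{proof}
For $y\in\F^E$, let $A_y=\{g:(g,y)\in A\}$, and give $y$ the \emph{weight} $\omega(y)=1-|A_y|/q^r$. Thus $\omega(0)=1$. Fix $\delta<\delta_1<\delta_2<\delta^*$. For large $E$, the average weight is at most $\delta_1$.

For a tuple $(y_0,\ldots,y_j)$ of vectors in $\F^E$, put
\[ Y_i=y_i+\spn\{y_0,\ldots,y_{i-1}\}. \]
Call the tuple \emph{light} if $Y_i$ has total weight at most $\delta_2q^i$ for each $0\le i\le j$. Since $\delta_2q^i<1$, this condition forces $0\notin Y_i$. So light tuples are linearly independent.

Choose $y_0,\ldots,y_j$ uniformly, one at a time. Whatever the earlier choices, the expected weight of $Y_i$ is at most $\delta_1q^i$. By Markov's inequality, the light tuples have density at least $(1-\delta_1/\delta_2)^{j+1}$.

\begin{claim}\label{cl:blow}
There are a light tuple $(y_0,\ldots,y_j)$ with span $Y$, and a subspace $Z$ of dimension $s-j-1$, such that $Y\cap Z=\{0\}$ and $A_{y+z}=A_y$ for all $y\in Y\setminus\{0\}$ and $z\in Z$.
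\end{claim}
\begin{proof}
The \emph{pattern} of a tuple is the function on $\F^{j+1}$ given by $\lambda\mapsto A_{\sum_i\lambda_iy_i}$. The number of possible patterns does not depend on $E$. So some set $\cY$ of light tuples with a common pattern has density bounded below independently of $E$.

View a tuple as a word of length $E$ over $\Sigma=\F^{j+1}$, and apply Fact~\ref{fact:dhj} with $t=s-j-1$. Let $Z$ be the span of the indicator vectors of $S_1,\ldots,S_t$. We obtain a tuple with
\[ (y_0+Z)\times\cdots\times(y_j+Z)\subseteq\cY. \]
Let $y=\sum_i\lambda_iy_i\ne0$ and $z\in Z$. Pick $i$ with $\lambda_i\ne0$, and replace $y_i$ by $y_i+z/\lambda_i$. The new tuple is in $\cY$. It is independent, so $y+z\ne0$. It has the same pattern, so $A_{y+z}=A_y$.
\end{proof}

Fix such a tuple and subspace. Call $y$ \emph{full} if $A_y$ affinely spans $\F^r$. A vector which is not full has weight at least $1-1/q\ge1/2$. The weight of $Y_i$ is less than $q^{i-j}$. Hence all vectors of $Y_0,\ldots,Y_{j-1}$ are full, and so are all vectors of $Y_j$ except possibly one.

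Let $y^*$ be a vector of largest weight in $Y_j$. Then $\omega(y^*)<\delta^*q^j\le1$, so $A_{y^*}$ is nonempty. Let $\kappa$ be the dimension of its affine hull. We claim that
\begin{equation}\label{eq:kappa}
\kappa\ge r-(M_j-j).
\end{equation}
This is trivial if $r\le M_j-j$. Otherwise it follows from
\[ q^{\kappa-r}\ge1-\omega(y^*)>1-\delta^*q^j=q^{-(M_j-j+1)}. \]

Now let $L=Y\oplus Z$, which has dimension $s$, and let
\[ H=(Y_0\cup\cdots\cup Y_j)+Z,\qquad H^*=y^*+Z. \]
The set $H$ consists of $M_{j+1}$ nonzero, pairwise non-parallel vectors, and it spans $L$. The subset $H^*$ spans a space of dimension $s-j$. There are $M_{j+1}-q^{s-j-1}=M_j$ vectors in $H\setminus H^*$, and they are all full by Claim~\ref{cl:blow}. We check~\eqref{eq:rado} for the sets $U_h=A_h\times\{h\}$.
\begin{itemize}
\item If $H'$ is empty, the left side is $M_{j+1}\ge m$.
\item If $H'\not\subseteq H^*$, then $H'$ contains a full vector, so the span contains $\F^r\times\{0\}$. The left side is
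\[ r+\dim\spn H'+|H\setminus H'|\ge r+s. \]
\item If $\emptyset\ne H'\subseteq H^*$, then the span contains a $\kappa$-dimensional subspace of $\F^r\times\{0\}$, and it projects onto $\spn H'$. The left side is at least
\[ \kappa+\dim\spn H'+|H^*\setminus H'|+M_j. \]
This is at least $\kappa+(s-j)+M_j\ge r+s$, by~\eqref{eq:kappa}.
\end{itemize}
Fact~\ref{fact:rado} gives $m$ independent vectors of $A\cap(\F^r\times L)$ which lie over different elements of $H$. They form a frame.
\end{proof}

\subsection{A resilient configuration of constant size}
Lemma~\ref{lem:turan} offers the decoder many choices of $g$ for each $h$. By Lemma~\ref{lem:clean}, a short code cannot do this. We show next that one random choice of $g$ for each $h$ is just as good. We use the following form of the container theorem.

\begin{fact}[{\cite[Theorem 2.2]{BMS15}}]\label{fact:cont}
For all $m$ and all $C,\eps>0$ there is $C'$ such that the following holds. Let $\cH$ be an $m$-uniform hypergraph with $v$ vertices and $|\cH|>0$ edges, let $0<\tau<1$, and let $\eps\le\mu<1$. Suppose that
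\begin{enumerate}
\item[(i)] every set of at least $\mu v$ vertices contains at least $\eps|\cH|$ edges, and
\item[(ii)] for $1\le\ell\le m$, every set of $\ell$ vertices lies in at most $C\tau^{\ell-1}|\cH|/v$ edges.
\end{enumerate}
Then there are at most $\sum_{i\le C'\tau v}\binom vi$ vertex sets, called containers, each of size at most $(\mu+C'\tau)v$, such that every set containing no edge lies inside a container.
\end{fact}

\begin{lemma}\label{lem:random}
Let $0<\delta<\delta^*$. There are an integer $E$, a nonempty set $P\subset\F^E$ of nonzero, pairwise non-parallel vectors, and a function $\sigma:P\to\F^r$ with the following property. For every $B\subseteq P$ with $|B|\ge(1-\delta)|P|$, the set $\{(\sigma(h),h):h\in B\}$ contains a frame.
\end{lemma}
\begin{proof}
Let $P$ contain one nonzero vector from each one-dimensional subspace of $\F^E$. Asymptotic notation in this proof refers to $E\to\infty$. Let $\cH$ be the hypergraph whose vertex set is $\F^r\times P$ and whose edges are the frames in this set. It has $v=q^r|P|$ vertices. Each edge determines its subspace $L$. Each $s$-dimensional subspace carries the same number $f$ of edges, where $f$ does not depend on $E$, and $f\ge1$ by Lemma~\ref{lem:turan}.

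Fix $\delta<\delta'<\delta''<\delta^*$, and let $E_0\ge s$ be a dimension for which Lemma~\ref{lem:turan} holds with $\delta''$. We check (i) with $\mu=1-\delta'$. Let $A$ be a set of at least $\mu v$ vertices, and let $W\subseteq\F^E$ be a random subspace of dimension $E_0$. By Markov's inequality, with probability at least $1-\delta'/\delta''$, the set $A$ misses at most a $\delta''$ fraction of $\F^r\times(P\cap W)$. In that case we apply Lemma~\ref{lem:turan} to the nonzero multiples of $A\cap(\F^r\times W)$. After rescaling, we find an edge in $A$ with $L\subseteq W$.

A random $s$-dimensional subspace of $W$ is a uniformly random $s$-dimensional subspace of $\F^E$, and $W$ has at most $q^{sE_0}$ such subspaces. So $A$ contains at least $(1-\delta'/\delta'')q^{-sE_0}|\cH|/f$ edges. This gives (i) with $\eps$ independent of $E$.

For (ii), note that a given vector of $P$ lies in an $O(1/v)$ fraction of the subspaces $L$, and two given vectors of $P$ lie in an $O(1/v^2)$ fraction. The vertices of an edge have different second components. Hence one vertex lies in $O(|\cH|/v)$ edges, and two or more vertices lie in $O(|\cH|/v^2)$ edges. So (ii) holds with $\tau=v^{-1/(m-1)}$ and a constant $C$.

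Fact~\ref{fact:cont} now gives $\exp(o(|P|))$ containers, each of size at most $(1-\delta'+o(1))v$. Choose the values $\sigma(h)$ uniformly and independently. For a fixed container, the number of $h$ for which it contains $(\sigma(h),h)$ is a sum of $|P|$ independent indicators, with mean at most $(1-\delta'+o(1))|P|$. By Hoeffding's inequality, this number reaches $(1-\delta)|P|$ with probability $\exp(-\Omega(|P|))$. So for large $E$, there is a $\sigma$ for which this happens for no container.

For this $\sigma$, if $|B|\ge(1-\delta)|P|$ then $\{(\sigma(h),h):h\in B\}$ lies in no container. It therefore contains an edge.
\end{proof}

\subsection{Embedding the configuration in a short code}
We need matching vectors whose inner products are exactly $0$ or $1$ modulo an integer $Q$ which may have many prime factors. We obtain them by applying the construction of~\cite{BBR94} in layers, with one layer for each prime.

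\begin{lemma}\label{lem:mv}
Fix a prime $p$ and an integer $Q\ge2$ coprime to $p$. There is $\eta_0>0$ such that, for all large $k$, there are $N\le\exp((\log k)^{1-\eta_0})$ and vectors $a_i\in\{0,1\}^N$ and $v_i,w_i\in\Z^N$, for $i\in[k]$, such that:
\begin{enumerate}
\item[(i)] $\ip{a_i}{v_i}\equiv0\pmod Q$ and $\ip{a_i}{w_i}\equiv1\pmod p$;
\item[(ii)] if $i'\ne i$, then either $\ip{a_{i'}}{v_i}\equiv1\pmod Q$, or else both $\ip{a_{i'}}{v_i}\equiv0\pmod Q$ and $\ip{a_{i'}}{w_i}\equiv0\pmod p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Q=p_1^{\alpha_1}\cdots p_t^{\alpha_t}$ with distinct primes $p_\ell$, and put $p_0=p$. Let $T=\lceil(\log_2k)^{1/(2t)}\rceil$. For $0\le\ell\le t$, let $R_\ell$ be the least power of $p_\ell$ which exceeds $T$. Thus $R_\ell=O(T)$.

Place a string $X\in\{0,1\}^{T^{2t}}$ on the leaves of the complete $T^2$-ary tree of depth $t$. A node at height $\ell\ge1$ gets the value $0$ if the sum of its children's values is divisible by $R_\ell$, and the value $1$ otherwise. Let $F(X)$ be the value of the root. Let $G(X)$ be $1$ if at every internal node the sum of the children's values is divisible by $R_0$, and $0$ otherwise. Then
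\begin{equation}\label{eq:FG}
F(X)=0\text{ and }G(X)=1\iff X=0.
\end{equation}
Indeed, suppose that $G(X)=1$ and that a node at height $\ell$ has value $0$. The sum of its children is divisible by $R_0R_\ell>T^2$, so all of them have value $0$. Starting at the root, this gives the forward direction. The reverse direction is clear.

We now bound the degrees of $F$ and $G$. Let $R=\pi^\nu$ be a prime power, and let $S$ be a sum of bits. By Lucas's theorem, the indicator that $R$ divides $S$ is congruent modulo $\pi$ to
\[ \prod_{i=0}^{\nu-1}\left(1-\binom{S}{\pi^i}^{\pi-1}\right). \]
Each binomial coefficient is an elementary symmetric polynomial in the bits, so this is an integer polynomial of degree less than $R$. Its $\pi^\alpha$-th power is congruent to the same indicator modulo $\pi^\alpha$.

Every Boolean function of $b$ bits is an integer polynomial of degree at most $b$. So the children of a node at height $\ell$ have degree at most $T^{2\ell-2}$ in $X$, and the node itself has degree $O(T^{2\ell-1})$ modulo $p_\ell^{\alpha_\ell}$. The root is a Boolean function of the $T^{2t-2\ell}$ nodes at height $\ell$. Hence $F$ has degree $O(T^{2t-1})$ modulo each $p_\ell^{\alpha_\ell}$, and therefore modulo $Q$ by the Chinese remainder theorem. Similarly, $G$ is a product with one factor for each internal node, and a factor at height $\ell$ has degree $O(T^{2\ell-1})$ modulo $p$. So $G$ has degree $O(T^{2t-1})$ modulo $p$. Let $\Delta=O(T^{2t-1})$ bound both degrees.

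Choose distinct strings $X_1,\ldots,X_k$. Let $a_i$ list the values at $X_i$ of all multilinear monomials of degree at most $\Delta$. Complementing variables does not increase degree. So there are coefficient vectors $v_i$ and $w_i$ such that, for all $i'$,
\begin{align*}
\ip{a_{i'}}{v_i}&\equiv F(X_{i'}\oplus X_i)\pmod Q,\\
\ip{a_{i'}}{w_i}&\equiv G(X_{i'}\oplus X_i)\pmod p.
\end{align*}
Properties (i) and (ii) follow from~\eqref{eq:FG}. Finally, $N\le(T^{2t}+1)^\Delta$, so any $\eta_0<1/(2t)$ works.
\end{proof}

\begin{lemma}\label{lem:embed}
Fix a nonempty set $P\subset\F^E$ of nonzero, pairwise non-parallel vectors, and a function $\sigma:P\to\F^r$. There is $\eta>0$ such that, for all large $k$, some linear code $\cC:\F^k\to\F^n$ with $n\le\exp(\exp((\log k)^{1-\eta}))$ has the following property.

For every $I=\{i_1,\ldots,i_r\}\subseteq[k]$, there is a joint distribution on positions $(u_h)_{h\in P}$ and linear maps $\xi:\F^E\to\F^k$ such that each $u_h$ is uniform on $[n]$, and in every outcome
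\begin{equation}\label{eq:embed}
c_{u_h}=\xi(h)+\sum_{\ell=1}^r\sigma(h)_\ell\,e_{i_\ell}\quad\text{for all }h\in P.
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ be the extension of $\F$ of degree $E+1$, with trace $\Tr:K\to\F$. Regard $\F^E$ as an $\F$-subspace of $K$. Apply Lemma~\ref{lem:mv} with $p$ the characteristic of $\F$ and $Q=|K|-1$. Write $z^a=\prod_\nu z_\nu^{a_\nu}$. Let $\Omega=(K\setminus\{0\})^N\times K^N$, and for $(z,y)\in\Omega$ define $b(z,y)\in\F^k$ by
\[ b(z,y)_i=\Tr\left(z^{a_i}\ip{a_i}{y}\right). \]

The elements $h^{q-1}$ for $h\in P$ are distinct, because no two vectors of $P$ are parallel. Since $|K|\ge2|P|$, we can choose a set $\Lambda\subset K$ of size $|P|$ which contains none of them.

\begin{claim}\label{cl:one}
Let $i\in[k]$, $\beta\in\Lambda$ and $\theta\in K$. There are random points $(z_h,y_h)_{h\in P}$, each uniform on $\Omega$, and a random $\F$-linear map $\xi_0:\F^E\to\F^k$, such that for all $h\in P$,
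\[ b(z_h,y_h)=\xi_0(h)+\Tr\left(\frac{\theta h}{h^{q-1}-\beta}\right)e_i. \]
\end{claim}
\begin{proof}
Put $t_h=h^{q-1}-\beta\ne0$. Choose $(z,y)\in\Omega$ uniformly, and set
\[ (z_h)_\nu=z_\nu\,t_h^{(v_i)_\nu},\qquad y_h=hy+\theta z^{-a_i}\frac{h}{t_h}\,w_i. \]
For each $h$, the map $(z,y)\mapsto(z_h,y_h)$ is a bijection of $\Omega$. So $(z_h,y_h)$ is uniform. Coordinate $i'$ of $b(z_h,y_h)$ is the trace of
\[ z^{a_{i'}}\,t_h^{\ip{a_{i'}}{v_i}}\left(h\ip{a_{i'}}{y}+\theta z^{-a_i}\frac{h}{t_h}\ip{a_{i'}}{w_i}\right). \]
If $\ip{a_{i'}}{v_i}\equiv1\pmod Q$, then this is a combination of $ht_h=h^q-\beta h$ and $h$, with coefficients that do not depend on $h$. Both are $\F$-linear in $h$. For any other $i'\ne i$, it equals $z^{a_{i'}}\ip{a_{i'}}{y}h$, which is again linear. For $i'=i$, it equals $z^{a_i}\ip{a_i}{y}h+\theta h/t_h$.
\end{proof}

The positions of $\cC$ are the elements of $\Omega^{[r]\times\Lambda}$. The column at a position is the sum of the vectors $b(z,y)$ over its $r|P|$ components $(z,y)$. Thus $n=\exp(O(N))$, and any $\eta<\eta_0$ works.

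The Cauchy matrix $\left(1/(h^{q-1}-\beta)\right)_{h\in P,\beta\in\Lambda}$ is invertible, and the trace is surjective. So there are $\theta_{\ell,\beta}\in K$ with
\[ \sum_{\beta\in\Lambda}\Tr\left(\frac{\theta_{\ell,\beta}\,h}{h^{q-1}-\beta}\right)=\sigma(h)_\ell \]
for all $h\in P$ and $\ell\in[r]$. Generate component $(\ell,\beta)$ of the positions $u_h$ by applying Claim~\ref{cl:one} to $i_\ell$, $\beta$ and $\theta_{\ell,\beta}$, independently for different components. Each $u_h$ is then uniform, and summing over the components gives~\eqref{eq:embed}.
\end{proof}

We can now prove part (b). Take $P$ and $\sigma$ from Lemma~\ref{lem:random}, and $\cC$ from Lemma~\ref{lem:embed}. Let $I$ be a request, and let $|D|\le\delta n$. Each $u_h$ lies in $D$ with probability at most $\delta$. So in some outcome, the set $B=\{h:u_h\notin D\}$ has size at least $(1-\delta)|P|$.

By Lemma~\ref{lem:random}, there are $h_1,\ldots,h_m\in B$ such that the span of the vectors $(\sigma(h_i),h_i)$ contains $\F^r\times\{0\}$. Consider the linear map
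\[ (g,h)\mapsto\xi(h)+\sum_{\ell=1}^r g_\ell\,e_{i_\ell}. \]
By~\eqref{eq:embed}, it sends these vectors to the columns at $u_{h_1},\ldots,u_{h_m}$. It sends $\F^r\times\{0\}$ onto $\F^I$. Hence these positions, none of which is erased, recover $I$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:three}}\label{sec:three}
In this case the random function $\sigma$ can be replaced by any function with small Fourier coefficients. Below, Fourier coefficients and convolutions on $\F_2^E$ are defined using expectations.

\begin{lemma}\label{lem:bent}
For every $0<\eps<1/2$ there is $\gamma>0$ such that the following holds. Let $\sigma:\F_2^E\to\F_2$, and suppose that all Fourier coefficients of $\chi=(-1)^\sigma$ have absolute value at most $\gamma$. Then every $B\subseteq\F_2^E$ of density at least $1/2+\eps$ contains $h_1,h_2,h_3$, not necessarily distinct, with
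\[ h_1+h_2+h_3=0,\qquad\sigma(h_1)+\sigma(h_2)+\sigma(h_3)=1. \]
\end{lemma}
\begin{proof}
Suppose that there is no such triple. Let $f=\chi1_B$ and $F=f*f$. Then $|F|\le1$, and for every $h\in B$,
\[ \chi(h)F(h)=\Pr_{h'}[h'\in B,\ h+h'\in B]\ge2\eps. \]
By the Weierstrass theorem, there is a polynomial $\rho$, depending only on $\eps$, with $|\rho|\le1$ on $[-1,1]$ and $\operatorname{sign}(x)\rho(x)\ge1-\eps$ for $2\eps\le|x|\le1$. Therefore
\[ \Ex[\chi\,\rho(F)]\ge(\tfrac12+\eps)(1-\eps)-(\tfrac12-\eps)\ge\eps. \]
On the other hand, the absolute values of the Fourier coefficients of $F$ sum to $\Ex f^2\le1$. The same bound then holds for every power of $F$. So $\Ex[\chi\,\rho(F)]\le\gamma C$, where $C$ is the sum of the absolute values of the coefficients of $\rho$. This is a contradiction if $\gamma<\eps/C$.
\end{proof}

Given the code of length $n$, let $\Omega$ be the list consisting of two copies of its columns and $6n$ additional zero vectors. The positions of the new code are the $(8n)^T$ tuples in $\Omega^T$. The column at a tuple is the sum of its entries. Put $\eps=(1/2-\delta)/2$, and take $\gamma$ from Lemma~\ref{lem:bent}.

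Fix $i\in[k]$. In the original code, take a maximal family of disjoint sets of at most three positions whose columns sum to $e_i$. Erasing their union prevents recovery of $x_i$ with three queries. So the family has more than $\delta_0n/3$ members.

Use this family to partition $\Omega$ into $2n$ quadruples. Each of the two copies of each member is padded with additional zeros; call these quadruples \emph{active}. The two copies of each remaining column are grouped with two additional zeros. The leftover zeros are grouped in fours. Every quadruple contains a zero vector. It sums to $e_i$ if it is active, and to $0$ otherwise. So its entries can be labeled by $(x,y)\in\F_2^2$ in such a way that they equal $xc+yc'+xy\,e_i$ if it is active, and $xc+yc'$ otherwise, for some vectors $c,c'$.

The products of $T$ quadruples partition $\Omega^T$ into boxes, each labeled by $\F_2^{2T}$. Within a box, the column at $h=(x_1,y_1,\ldots,x_T,y_T)$ is $\xi(h)+\sigma(h)e_i$, where $\xi$ is linear and
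\[ \sigma(h)=\sum_{\ell\text{ active}}x_\ell y_\ell. \]
If the box has $t$ active factors, then all Fourier coefficients of $(-1)^\sigma$ have absolute value at most $2^{-t}$.

In a random box, the factors are independently active with probability at least $\delta_0/3$. Choose $T$, depending only on $\delta_0$ and $\delta$, so that $2^{-t}\le\gamma$ in all but an $\eps$ fraction of the boxes. At least a $1/2+2\eps$ fraction of all positions survive the erasures. So in some box with $2^{-t}\le\gamma$, the survivors have density at least $1/2+\eps$. Lemma~\ref{lem:bent} gives three surviving columns with sum $e_i$, which proves Theorem~\ref{thm:three}.

\section{Conclusion}
We have answered Question~\ref{q:main} for every fixed finite field and all fixed $r<m$. The optimal length of a robust batch code jumps from $\exp(k^{o(1)})$ to at least $2^{\Omega(k)}$ at the erasure fraction $\delta^*$.

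Several questions remain. Our bounds say nothing at $\delta=\delta^*$. The exponent $\eta$ in Theorem~\ref{thm:main} depends on $\delta$ through the density Hales--Jewett theorem, and the construction is analyzed only for fixed $r$, although the lower bound holds for all $r\le k$. The lower bound also uses linearity, which is part of the definition in~\cite{RW18}, and we do not know whether nonlinear codes have the same threshold. Finally, does Theorem~\ref{thm:three} extend to all $q$, $r$ and $m$? That is, are the optimal lengths for any two erasure fractions in $(0,\delta^*)$ always polynomially related?

\end{document}
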